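# Simplicial depth in the tail: exact decay, a cascade of stable laws and the limits of extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Einmahl, Li and Liu used extreme value statistics to estimate the half-space depth beyond the convex hull of the data, and asked whether this is possible for the simplicial depth. We answer the question in every dimension $d\ge2$. We find the exact decay of the simplicial depth for regularly varying and for log-concave densities; it has a phase transition at tail index one. Above this index the empirical depth fails far inside the hull, where it passes through $d-1$ phases with different one-sided stable limits. Under the assumptions that suffice for the half-space depth, uniform ratio consistency down to depth $\delta_n$ is attainable if and only if $n\delta_n/\log n\to\infty$, so no refinement extends the range of the empirical depth. When the power law is assumed for the density, it is attainable if and only if $\log(1/\delta_n)=O(\log n)$. Our refined estimator attains this range and is exactly affine invariant. A companion estimator covers the multivariate normal and other light-tailed distributions.

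## 1. Introduction

Depth functions rank multivariate observations from the center outward, and in applications such as process control the outermost ranks matter most. The half-space depth [Tukey (1975)] and the simplicial depth [Liu (1990)] are both estimated by counting, and the counts are zero beyond the convex hull of the sample. Einmahl, Li and Liu (2015) repaired this for the half-space depth by extrapolating the tail of each one-dimensional projection. For multivariate regularly varying distributions, they proved that their estimator has small relative error well beyond the hull. They closed by asking whether the simplicial depth, which has no such description by projections, can be treated as well. This paper answers that question and develops the extreme value theory of the simplicial depth.

To fix notation, let $X,X_0,X_1,\ldots$ be i.i.d. with law $P$ on $\mathbb R^d$, $d\ge2$. The simplicial depth and its empirical version are
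$$
S(x)=\mathbb P\bigl(x\in\operatorname{conv}(X_0,\ldots,X_d)\bigr),\qquad
S_n(x)=\binom n{d+1}^{-1}\sum_{1\le i_0<\cdots<i_d\le n}1\{x\in\operatorname{conv}(X_{i_0},\ldots,X_{i_d})\}.
$$
Following Einmahl, Li and Liu, we judge an estimator $T_n$ by the levels $\delta_n\in(0,1/2)$ for which
$$
\sup_{x:\,S(x)\ge\delta_n}\left|\frac{T_n(x)}{S(x)}-1\right|\stackrel p\to0. \tag{1}
$$

Our first goal is to find what has to be extrapolated. If the density decays like $|x|^{-d-\alpha}$, we show that $S(x)$ has order
$$
|x|^{-(\alpha+d-1)}\quad(\alpha>1),\qquad |x|^{-d}(\log|x|)^{d-1}\quad(\alpha=1),\qquad |x|^{-d\alpha}\quad(\alpha<1),
$$
and we identify the constants. The second goal is to describe how $S_n$ breaks down. The third is to repair it, and to determine exactly how far a repair can reach.

As an illustration, take the trivariate $t$-distribution with three degrees of freedom. The hull has radius of order $n^{1/3}$, and the empirical half-space depth is ratio consistent at all smaller scales. In contrast, $S_n/S$ tends to one only for $|x|\ll n^{1/5}$. Between $n^{1/5}$ and $n^{3/10}$ it tends to zero, and after rescaling it has a stable limit of index $1/2$. Between $n^{3/10}$ and $n^{1/3}$ the index is $1/6$. Thus the unbiased estimator $S_n$ has the wrong order of magnitude in a region containing about $n^{2/5}$ observations. Our refined estimator satisfies (1) with $\delta_n=n^{-A}$ for every $A$.

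Earlier work on extreme depth concerns mainly the half-space depth; see He and Einmahl (2017), Nagy and Dvořák (2021) and Singha, Kratz and Vadlamani (2025). Clémençon et al. (2026) design a new depth for heavy tails. Francisci, Nieto-Reyes and Agostinelli (2019) avoid zero values by modifying the definition of the simplicial depth. The limit theory of $S_n$ itself deals with absolute errors or fixed points [Dümbgen (1992), Arcones and Giné (1993), Nagy, Wendler and Jentsch (2026)].

Two geometric papers are closest to ours. Kabluchko and Zaporozhets (2020) give an exact integral formula for $S$ in the Gaussian case. Afshani, Sheehy and Stein (2015) prove the sharp deterministic bounds $cD_n^d\le S_n\le CD_n$, where $D_n$ is the empirical half-space depth, and observe that one data point can account for most of the simplices counted. We know of no earlier general tail formula for $S$, tail limit law for $S_n$, or ratio-consistent estimator of $S$ outside the hull.

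Section 2 states the results, and Section 3 applies them to process control and classification. Section 4 contains concluding remarks. The proofs are in Section 5.

## 2. Methodology and main results

### 2.1. The tail of the simplicial depth

Let $\Theta$ be the unit sphere, with surface measure $du$. Put $V(t)=\mathbb P(|X|>t)$ and $m(t)=\int_0^tV(s)\,ds$. For heavy tails we use a density condition of the kind in Cai, Einmahl and de Haan (2011).

**(H)** $P$ has unbounded support and a bounded density $f$, and $t^df(tu)/V(t)\to q(u)$ uniformly on $\Theta$ as $t\to\infty$, where $q$ is continuous and positive.

Then $V$ is regularly varying with index $-\alpha$, where $\alpha=\int_\Theta q$. We extend $q$ by $q(tu)=t^{-d-\alpha}q(u)$. For light tails we use the following condition.

**(L)** $P$ has a density $f=e^{-\varphi}$, where $\varphi$ is convex and $\varphi(x)\le C(1+|x|)^C$ on $\mathbb R^d$.

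Let $A_u(y_1,\ldots,y_d)$ be the $(d-1)$-volume of the orthogonal projection of $\operatorname{conv}(y_1,\ldots,y_d)$ on $u^\perp$. Set $W(u)=\mathbb EA_u(X_1,\ldots,X_d)$, and write $\mathrm B$ for the beta function.

**Theorem 1.** *The following hold as $t\to\infty$, uniformly in $u\in\Theta$.*

*(i) Under (L), and also under (H) if $\mathbb E|X|<\infty$,*
$$
S(tu)\sim(d+1)\,W(u)\int_t^\infty\Bigl(\frac rt-1\Bigr)^{d-1}f(ru)\,dr. \tag{2}
$$

*(ii) Under (H), $S(tu)\sim\sigma(u)V(t)(m(t)/t)^{d-1}$, where $\sigma$ is the positive continuous function*
$$
\sigma(u)=\begin{cases}
(d+1)\,\mathrm B(d,\alpha)\,q(u)W(u)/(\mathbb E|X|)^{d-1},&\mathbb E|X|<\infty,\\[4pt]
\dfrac{d+1}{(d-1)!}\,q(u)\displaystyle\int_{\Theta^{d-1}}|\det(u,v_1,\ldots,v_{d-1})|\prod_iq(v_i)\,dv_i,&\alpha=1,\ \mathbb E|X|=\infty,\\[8pt]
(d+1)(1-\alpha)^{d-1}\displaystyle\int_{(\mathbb R^d)^d}1\{u\in\operatorname{conv}(0,y_1,\ldots,y_d)\}\prod_iq(y_i)\,dy_i,&\alpha<1.
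\end{cases}
$$

**Remark 1.** When the mean is finite, a remote point is covered by a thin simplex with one remote vertex and $d$ central ones. Accordingly, (2) is the product of a central quantity and an integral of the density along a single ray. Extreme simplicial depth is therefore sensitive to the local density, and its contours need not be convex. When $\alpha<1$ the roles are reversed: $d$ vertices are remote and one is central.

**Remark 2.** For the standard bivariate normal distribution, $S(tu)\sim3\pi^{-3/2}t^{-3}e^{-t^2/2}$. For the bivariate spherical Cauchy distribution, $S(tu)\sim3(\pi t)^{-2}\log t$.

### 2.2. The empirical depth between the center and the hull

For the remaining results on heavy tails we add the condition used by Einmahl, Li and Liu (2015),
$$
t^\alpha V(t)\to c\in(0,\infty). \tag{3}
$$
For $0\le j\le d-1$ define
$$
\kappa_j=\prod_{i=1}^j\Bigl(1+\frac\alpha{d-i}\Bigr),\qquad \tau_j=n^{(1-1/\kappa_j)/\alpha},\qquad\theta_j=\prod_{i=1}^j\frac{d-i}{\alpha+d-i-1},
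$$
and let $\tau_d=n^{1/\alpha}$, the scale of the hull. Then $1=\tau_0\ll\tau_1\ll\cdots\ll\tau_d$.

**Theorem 2.** *Assume (H) and (3). Fix $u\in\Theta$ and let $t=t_n\to\infty$.*

*(i) If $\alpha<1$ and $t/\tau_d\to0$, or if $\alpha>1$ and $t/\tau_1\to0$, then $S_n(tu)/S(tu)\stackrel p\to1$.*

*(ii) Let $\alpha>1$ and $J\in\{1,\ldots,d-1\}$. If $t/\tau_J\to\infty$ and $t/\tau_{J+1}\to0$, then*
$$
\prod_{j=1}^J\Bigl(\frac t{\tau_j}\Bigr)^{(\alpha-1)\kappa_j}\cdot\frac{S_n(tu)}{S(tu)}\stackrel d\to Z,\qquad\text{where }\ \mathbb Ee^{-sZ}=\exp\bigl(-c_J(u)s^{\theta_J}\bigr),\quad s\ge0.
$$
*The constant $c_J(u)\in(0,\infty)$ does not depend on the sequence $t_n$. In particular, $S_n(tu)/S(tu)\stackrel p\to0$.*

**Remark 3.** For $\alpha>1$, the value $S(tu)$ comes from vertices lying behind $tu$ in a cone of angular width $1/t$. Beyond $\tau_1$ this cone is typically empty of data. The count is then dominated by the few observations whose line through $tu$ passes closest to the center. Looking along such a line, one meets the same problem in dimension $d-1$, and at $\tau_2$ the corresponding cone empties in turn. The limit is a sum over a Poisson cascade of the kind introduced by Ruelle (1987).

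### 2.3. The refined estimator

We keep $S_n$ inside an intermediate contour and extrapolate along rays. The gluing, and the use of rays, are adapted from Einmahl, Li and Liu (2015, Remark 6). Theorem 1 supplies the profile to be extrapolated.

Let $\hat\mu=O_p(1)$ be a location estimator, and let $k=k_n$ satisfy
$$
k/\log n\to\infty,\qquad k/n\to0. \tag{4}
$$
Put $\rho_n(u,p)=\sup\{r\ge0:S_n(\hat\mu+ru)\ge p\}$. For $x=\hat\mu+ru$ write $\rho=\rho_n(u,k/n)$ and $\lambda_n(x)=r/\rho$. If $\lambda_n(x)\le1$, set $R_n(x)=S_n(x)$.

For heavy tails, let $\hat\alpha$ estimate $\alpha$, and define
$$
g_a(r)=r^{1-d-a}\Bigl(\int_1^rs^{-a}\,ds\Bigr)^{d-1},\qquad t_*=(n/k)^{1/d}.
$$
If $\lambda_n(x)>1$, set
$$
R_n(x)=\frac kn\,\frac{g_{\hat\alpha}(\lambda_n(x)t_*)}{g_{\hat\alpha}(t_*)}. \tag{5}
$$
This one formula serves all three cases of Theorem 1(ii).

For light tails, put $\ell_n=\log(k/(n\delta_n))$ and $\rho'=\rho_n(u,e^{\ell_n}k/n)$. If $\lambda_n(x)>1$, set
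$$
R_n(x)=\frac kn\exp\Bigl(-\ell_n\,\frac{r-\rho}{\rho-\rho'}\Bigr). \tag{6}
$$
In this case we also assume that, outside some ball, $\varphi$ is $C^2$ and
$$
x^T\nabla^2\varphi(x)\,x+\|\nabla^2\varphi(x)\|\le C\varphi(x). \tag{7}
$$
Normal, skew-normal and hyperbolic distributions satisfy (L) and (7), as do products of normal and logistic laws. Wherever (5) or (6) is undefined, we put $R_n=S_n$.

**Theorem 3.** *Assume (4) and $n\delta_n\to0$.*

*(i) If (H) and (3) hold and $(\hat\alpha-\alpha)\ell_n\stackrel p\to0$, then the estimator (5) satisfies (1).*

*(ii) If (L) and (7) hold and $\ell_n^2/\log n\to0$, then the estimator (6) satisfies (1).*

**Remark 4.** If $\sqrt k(\hat\alpha-\alpha)=O_p(1)$, the condition in (i) follows from $\log(n\delta_n)/\sqrt k\to0$. This is the condition obtained by Einmahl, Li and Liu for the half-space depth. Their multivariate theorem does not cover light tails.

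**Remark 5.** Both estimators use only ratios of lengths along a line. They are therefore exactly affine invariant if $\hat\mu$ is equivariant (the Tukey median, for instance) and $\hat\alpha$ is invariant.

Here is an invariant $\hat\alpha$ that needs no further assumption. For $i>d+1$, let $N_i$ be the sum of the absolute barycentric coordinates of $X_i$ with respect to $X_1,\ldots,X_{d+1}$. Given these points, $N_i$ is a norm of $X_i$ up to a bounded error, so its tail is asymptotic to $c't^{-\alpha}$. For $k_1=\lfloor n^{1/3}\rfloor$ and $k_2=\lfloor n^{2/3}\rfloor$, the $k_j$th largest value is thus $N_{(k_j)}=(c'n/k_j)^{1/\alpha}(1+o_p(1))$. Hence
$$
\hat\alpha=\frac{\log(k_2/k_1)}{\log(N_{(k_1)}/N_{(k_2)})}=\alpha+o_p(1/\log n). \tag{8}
$$
With this choice, (5) satisfies (1) for $\delta_n=n^{-A}$ and every $A>0$.

**Remark 6.** With probability tending to one, $\{S\ge\delta_n\}$ contains the whole hull in case (i) if $\delta_n=n^{-A}$ with $A>d$. The same holds in case (ii) for $\delta_n=n^{-1}\exp(-(\log n)^{1/3})$, which is admissible with $k=\lceil\log^2n\rceil$. Indeed, on the hull $|x|=O_p(n^{1/\alpha})$ in the first case, and $\varphi(x)\le\log n+O_p(\log\log n)$ in the second.

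### 2.4. The limits of extrapolation

Let $\mathcal M$ be the class of distributions in Theorem 2 of Einmahl, Li and Liu (2015). Its members give no mass to hyperplanes, and for some $\alpha>0$ the measures $t^\alpha P(t\,\cdot)$ converge, weakly outside each ball around the origin, to a measure $\nu$ with $\inf_{u\in\Theta}\nu\{x:u^Tx\ge1\}>0$. Let $\mathcal H\subset\mathcal M$ be the class defined by (H) and (3).

**Theorem 4.** *Let $\delta_n\in(0,1/2)$ be arbitrary.*

*(i) There is an estimator satisfying (1) for every $P\in\mathcal M$ if and only if $n\delta_n/\log n\to\infty$. In that case $S_n$ is such an estimator.*

*(ii) There is an estimator satisfying (1) for every $P\in\mathcal H$ if and only if $\log(1/\delta_n)=O(\log n)$. In that case (5), with $\hat\alpha$ from (8), is such an estimator.*

**Remark 7.** In the negative statements, each estimator fails at a fixed distribution that does not depend on $n$. In (i) this remains so even if $\nu$ and the entire law of $|X|$ are known. Thus regular variation of the distribution suffices for extrapolating the half-space depth, but not the simplicial depth.

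## 3. Impact of the refinement of $S_n$ on applications

In this section $R_n$ is given by (5) and (8), and (4) is assumed.

### 3.1. Statistical process control

The ideal form of the control chart of Liu (1995), with false alarm rate $a_n$, signals when a new observation falls in $Q_n=\{S<s_n\}$. Here $s_n$ is the $a_n$-quantile of $S(X)$. We estimate $Q_n$ by inflating an intermediate region, as Cai, Einmahl and de Haan (2011) did for density regions and He and Einmahl (2017) for half-space depth regions. Let $w_n$ be the fraction of observations with $\lambda_n(X_i)>1$, and put
$$
\hat Q_n=\{x:\lambda_n(x)>(w_n/a_n)^{1/\hat\alpha}\}.
$$

**Corollary 1.** *If $P\in\mathcal H$ and $n^{-A}\le a_n\le1/n$ for some $A$, then $P(\hat Q_n\triangle Q_n)/a_n\stackrel p\to0$ and $P(\hat Q_n)/a_n\stackrel p\to1$.*

The simplicial depth chart can thus be calibrated at false alarm rates far below $1/n$.

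### 3.2. Classification

The $DD$-classifier of Li, Cuesta-Albertos and Liu (2012) compares the depths of a point in two training samples. When based on $S_n$, it has no information outside both hulls.

Let $P\in\mathcal H$ with $\alpha>1$, and let $W_n(u)$ be the $U$-statistic with kernel $A_u$. It is uniformly consistent, since $A_u$ is Lipschitz in $u$ with an integrable constant. By Theorems 1 and 3,
$$
\frac{R_n(x)}{(d+1)\,\mathrm B(d,\hat\alpha)\,|x|\,W_n(x/|x|)}=f(x)(1+o_p(1))
$$
uniformly on $\{|x|\ge b_n,\ S(x)\ge n^{-A}\}$, for any $b_n\to\infty$. For two such populations, the ratio of the corrected depths therefore estimates the likelihood ratio, on which the Bayes rule is based.

## 4. Concluding remarks

For heavy tails, Theorem 4 settles how far the simplicial depth can be estimated in each of the two classes. Theorem 2 shows that for $\alpha>1$ the refinement is needed long before the boundary of the hull is reached.

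Some questions remain. Theorem 2 does not treat $\alpha=1$ or the critical scales $t\asymp\tau_j$. We do not claim that the range in Theorem 3(ii) is optimal, and we have not considered bounded supports. The results are asymptotic and do not say how to choose $k$ in a given sample.

## 5. Proofs

Positive constants $c$ and $C$ may change from line to line. We use Potter's bounds and Karamata's theorem [Bingham, Goldie and Teugels (1987), Sections 1.5 and 1.6]. In particular, under (H), $tV(t)/m(t)\to(1-\alpha)_+$, and $m$ is regularly varying with index $(1-\alpha)_+$. Note also that $tV(t)\le m(t)$.

**Proof of Theorem 1.** Write $x=tu$ and $E_x=\{x\in\operatorname{conv}(X_0,\ldots,X_d)\}$. For $y=(y_1,\ldots,y_d)$ put $\Delta=|\det(x-y_1,\ldots,x-y_d)|$. If $\Delta>0$, then $x\in\operatorname{conv}(z,y_1,\ldots,y_d)$ exactly when $z=x+\sum s_i(x-y_i)$ with all $s_i\ge0$. Setting $s=\sum s_i$ gives
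$$
\mathbb P\bigl(x\in\operatorname{conv}(X_0,y_1,\ldots,y_d)\bigr)=\frac\Delta{(d-1)!}\,\mathbb E\int_0^\infty s^{d-1}f\bigl(x+s(x-Y)\bigr)\,ds, \tag{9}
$$
where $Y$ is uniform on $\operatorname{conv}(y_1,\ldots,y_d)$.

For a list of points, let $\Pi$ be the product of their norms with the smallest omitted; for a single point, $\Pi=1$. Subtracting one column of the determinant from the others yields
$$
|\Delta-(d-1)!\,tA_u(y)|\le\prod_i|y_i|,\qquad A_u(y)\le C\,\Pi(y). \tag{10}
$$
In particular, $W$ is finite and continuous if $\mathbb E|X|<\infty$. It is positive because $P$ has a density.

*Light tails.* Put $I(x)=\int_0^\infty s^{d-1}f((1+s)x)\,ds$. We must show that $S(x)\sim(d+1)W(u)\,tI(x)$. Since $e^{-\varphi}$ is integrable, $\varphi(z)\ge c|z|-C$. Convexity and polynomial growth give $\varphi((1+s)x)\le\varphi(x)+st^C$ for $0\le s\le1$ and large $t$. Hence
$$
I(x)\ge t^{-C}f(x). \tag{11}
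$$
Choose $\kappa\in(0,1)$ so that $\varphi(z)\le\sqrt t$ for $|z|\le t^{2\kappa}$ and large $t$. Call a vertex *far* if its norm exceeds $t^\kappa$.

On $E_x$ some vertex satisfies $\varphi(X_i)\ge\varphi(x)$, and this vertex is far. Moreover,
$$
\mathbb P(\varphi(X)\ge\varphi(x))\le\int\min\bigl(f(x),e^{C-c|z|}\bigr)\,dz\le t^Cf(x).
$$
The probability of $E_x$ with at least two far vertices is thus at most $t^Cf(x)e^{-ct^\kappa}=o(I(x))$.

Now let $|Y|\le t^\kappa$ and $z_s=x+s(x-Y)$. By convexity,
$$
\varphi(z_s)\ge\varphi(x)+s(\varphi(x)-\varphi(Y))\ge\varphi(x)+cst.
$$
By (11), the range $s\ge1/2$ therefore contributes $o(I(x))$, both to the integral in (9) and to $I(x)$.

Fix $\eta\in(0,1/2)$. For $0<s\le1$ put $a_\pm=1+(1\pm\eta)s$. The point $z_s$ lies on the segment from $a_+x$ to $-a_+Y/\eta$, and $a_-x$ lies on the segment from $z_s$ to $a_-Y/\eta$. At both multiples of $Y$ we have $\varphi\le\sqrt t<\varphi(a_\pm x)$. Convexity gives
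$$
f(a_+x)\le f(z_s)\le f(a_-x).
$$
So the integral in (9), divided by $I(x)$, lies between $(1+\eta)^{-d}-o(1)$ and $(1-\eta)^{-d}+o(1)$, uniformly in $Y$ and $u$. Integrate over the $d$ vertices that are not far, using (10), multiply by $d+1$, and let $\eta\downarrow0$. This proves (2) under (L). All these estimates are uniform over the translates $f(\mu+\cdot)$ with $\mu$ bounded.

*Heavy tails: a bound.* Fix $\varepsilon\in(0,1/2]$. Now call a vertex *far* if its norm exceeds $\varepsilon t$, and *near* otherwise. On the event that $X$ is far, the direction $v$ of $X-x$ has density
$$
\int_0^\infty r^{d-1}f(x+rv)1\{|x+rv|>\varepsilon t\}\,dr\le C_\varepsilon V(t), \tag{12}
$$
as follows from (H) by splitting the integral at $r=2t$.

Suppose that $j$ specified vertices are far, $1\le j\le d$, and condition on the $d+1-j$ near vertices $y_i$. Up to a null set, $E_x$ implies that the linear span of the $j$ far directions meets the cone $\mathcal C$ generated by the vectors $x-y_i$ in a nonzero point. By (12), at the cost of a factor $C_\varepsilon V(t)^j$, we may take the directions independent and uniform. Their span then meets the span of $\mathcal C$ in a uniformly distributed line. The probability of meeting $\mathcal C$ is therefore twice the normalized solid angle of $\mathcal C$ in its span. This is the simplest case of the conic Crofton formula, which is also the tool of Kabluchko and Zaporozhets (2020).

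Since $u^T(x-y_i)\ge t/2$, the part of $\mathcal C$ within distance $t/2$ of the origin lies in the simplex with vertices $0$ and $x-y_i$. This simplex has volume at most $Ct\,\Pi(y)$. Consequently,
$$
\mathbb P(E_x,\text{ the $j$ specified vertices are far}\mid y)\le C_\varepsilon V(t)^j\,t^{j-d}\,\Pi(y). \tag{13}
$$
After integration over the near vertices, the bound becomes $C_\varepsilon V(t)^j(m(t)/t)^{d-j}$. Put $g(t)=V(t)(m(t)/t)^{d-1}$. The case $j=0$ is impossible, and $j=d+1$ has probability $O(V(t)^{d+1})=o(g(t))$. Thus $S(x)=O(g(t))$.

*The case $\alpha\ge1$.* Here $tV(t)/m(t)\to0$, so the terms with $j\ge2$ are $o(g(t))$. For $j=1$ we use (9). By (H) and Potter's bounds, uniformly for $|Y|\le\varepsilon t$,
$$
\frac{t^d}{V(t)}\int_0^\infty s^{d-1}f(x+s(x-Y))\,ds=\int_0^\infty s^{d-1}q\bigl(u+s(u-Y/t)\bigr)\,ds+o(1).
$$
The last integral tends uniformly to $\mathrm B(d,\alpha)q(u)$ as $\varepsilon\downarrow0$. The error in (10) contributes $O(V(t)t^{-d}m(t)^d)=o(g(t))$. Hence, up to $o(g(t))$ and a factor tending to one as $t\to\infty$ and then $\varepsilon\downarrow0$, the depth $S(x)$ equals
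$$
(d+1)\,\mathrm B(d,\alpha)\,q(u)V(t)t^{1-d}\,\mathbb E[A_u(X_1,\ldots,X_d);\text{ all near}]. \tag{14}
$$

If $\mathbb E|X|<\infty$, the expectation tends to $W(u)$ uniformly. This proves the first case of (ii). It also proves (2), since $tI(x)\sim\mathrm B(d,\alpha)q(u)V(t)t^{1-d}$.

For later use, let $G_K$ be the event that $d$ vertices have norm at most $K$ and the remaining one has norm at most $Kt$. When the mean is finite, the same calculation shows that for $K>1$, uniformly in $u$,
$$
\mathbb P(G_K\mid E_x)\to\frac{\mathbb E[A_u;\max_{1\le i\le d}|X_i|\le K]}{W(u)}\cdot\frac{\int_0^{K-1}s^{d-1}(1+s)^{-d-\alpha}\,ds}{\mathrm B(d,\alpha)}. \tag{15}
$$
The right-hand side tends uniformly to one as $K\to\infty$.

Next let $\alpha=1$ and $m(t)\to\infty$. We have $(d-1)!A_u=|\sum_i\pm D_i|$, where $D_i$ is the determinant of $u$ and the $X_l$ with $1\le l\le d$, $l\ne i$. Therefore
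$$
0\le\sum_i|D_i|-(d-1)!A_u\le2\sum_{i<l}\min(|D_i|,|D_l|).
$$
Each minimum is at most $\min(|X_i|,|X_l|)$ times the product of the other $d-2$ norms. Since $\int_0^\infty V^2<\infty$, its expectation over near vertices is $O(m(t)^{d-2})$. Also $\int_0^{\varepsilon t}r^df(rv)\,dr\sim q(v)m(t)$ uniformly in $v$, because $m$ is slowly varying. The expectation in (14) is thus asymptotic to
$$
\frac{d\,m(t)^{d-1}}{(d-1)!}\int_{\Theta^{d-1}}|\det(u,v_1,\ldots,v_{d-1})|\prod_iq(v_i)\,dv_i.
$$
As $\mathrm B(d,1)=1/d$, the second case of (ii) follows.

*The case $\alpha<1$.* Now $g(t)\sim(1-\alpha)^{1-d}V(t)^d$. Apply (13) with $\varepsilon=1/2$, and let $\eta<1/2$. If two vertices have norm at most $\eta t$, then one factor of $\Pi$ is at most $\eta t$. This part of $E_x$ has probability at most
$$
Cg(t)m(\eta t)/m(t)\sim C\eta^{1-\alpha}g(t).
$$
The part with no such vertex has probability $O(V(t)^{d+1})$.

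For the part with exactly one such vertex, let $t\to\infty$ and $u\to u_0$. That vertex, divided by $t$, tends to zero. By (H) and dominated convergence, the probability of this part divided by $V(t)^d$ tends to
$$
(d+1)\int_{\min|y_i|>\eta}1\{u_0\in\operatorname{conv}(0,y_1,\ldots,y_d)\}\prod_iq(y_i)\,dy_i,
$$
since the indicators converge for almost every $y$. Let $\eta\downarrow0$. The limit is positive, and it is finite because $S=O(g)$. Convergence along all sequences $u\to u_0$ gives both uniformity and continuity of $\sigma$. $\square$

The proof of Theorem 2(ii) rests on two lemmas. In both we assume (H), (3) and $\alpha>1$. We absorb the constant in (3) into $q$, so that $f(z)\sim q(z)$ as $|z|\to\infty$.

For a linear subspace $L$ of dimension $e+1$, let $\pi_L$ be the orthogonal projection on $L$. Let $f_L$ and $S_L$ be the density and the simplicial depth of $\pi_LX$ in $L$, and put $q_L(y)=\int_{L^\perp}q(y+w)\,dw$. Then $f_L(y)\le C(1+|y|)^{-e-1-\alpha}$, and $f_L(y)/q_L(y)\to1$ as $|y|\to\infty$, both uniformly in $L$. The function $q_L(y)$ is positive and jointly continuous for $y\neq0$.

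**Lemma 1.** *As $|y|\to\infty$ with $y\in L$, uniformly in $L$,*
$$
S_L(y)\sim\sigma_L(y/|y|)\,|y|^{-\alpha-e},
$$
*where $\sigma_L(u)$ is positive and continuous in $(L,u)$. The same asymptotics hold if we also require all unprojected vertices to have norm at most $R$, where $R/|y|\to\infty$.*

**Proof.** For $e=0$, both claims follow from $S_L=2F(1-F)$, with $F$ the projected distribution function, and from $V(R)=o(|y|^{-\alpha})$.

Let $e\ge1$. The proofs of (14) and (15) apply uniformly in $L$, by the properties just listed and the bound $|\pi_LX|\le|X|$. This gives the first claim. For the second, (15) lets us restrict attention to the event $G_K$ for the projected vertices. For $|y|\le|z|\le K|y|$,
$$
\mathbb P(|X|>R\mid\pi_LX=z)\le CR^{-e-1-\alpha}/f_L(z)\to0,
$$
which deals with the far vertex. Given the other vertices, the probability of covering $y$ is at most $C_KS_L(y)$, by (9) and (10). Each of them has norm above $R$ with probability tending to zero. $\square$

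A *state* is a pair $(L,y)$ with $0\ne y\in L$. It represents the flat $y+L^\perp$, whose point closest to the origin is $y$. Say that $z$ is *beyond* the state if $z^Ty>|y|^2$; this implies $|z|>|y|$.

Let $\dim L=e+1\ge2$, let $z$ be beyond $(L,y)$, and let $v$ be the direction of $\pi_Lz-y$. Define a new state and a mark by
$$
L'=L\cap v^\perp,\qquad y'=\pi_{L'}y,\qquad \xi=n|y|^{-\alpha}(|y'|/|y|)^e.
$$
The new flat is the affine hull of the old flat and $z$, and $y'\ne0$ for almost every $z$. For $\varepsilon\in(0,1)$, let $B(L,y)$ be the set of points beyond $(L,y)$ with $\varepsilon\le\xi\le1/\varepsilon$.

**Lemma 2.** *(a) For every state with $e\geq1$ and every nonincreasing $h\ge0$,*
$$
n\,\mathbb E[h(\xi);X\text{ is beyond the state}]\le C\int_0^\infty h(s)\,ds.
$$

*(b) Suppose that $L_n\to L$, $y_n/|y_n|\to u$, $|y_n|\to\infty$ and $n|y_n|^{-\alpha}\to\infty$. Restrict $nP$ to $B(L_n,y_n)$ and take its image under $z\mapsto(\xi,L',y'/|y'|,z/|y_n|)$. This measure converges weakly to the product of:*

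- *$\Lambda(L,u)$ times Lebesgue measure on $[\varepsilon,1/\varepsilon]$, where $\Lambda$ is positive and continuous;*
- *the point mass at $L\cap u^\perp$;*
- *the uniform law on the unit sphere of $L\cap u^\perp$;*
- *an absolutely continuous probability law on the subspace $L^\perp+\mathbb Ru$.*

**Proof.** (a) If $v^Ty>0$, then $|y+rv|\ge\max(|y|,r)$. On this hemisphere, the direction $v$ thus has density $\int_0^\infty r^ef_L(y+rv)\,dr\le C|y|^{-\alpha}$. The ratio $|y'|/|y|$ is the sine of the angle between $v$ and $y$. The directions with sine at most $s$ have measure at most $Cs^e$. Hence $n\mathbb P(X\text{ beyond},\ \xi\le s)\le Cs$ for all $s>0$, which implies (a).

(b) Put $u_n=y_n/|y_n|$ and $\eta=(n|y_n|^{-\alpha})^{-1/e}\to0$. Parametrize the points beyond the state by
$$
z=|y_n|\bigl(ru_n+(r-1)\eta\zeta+w\bigr),\qquad r>1,\quad\zeta\in L_n\cap u_n^\perp,\quad w\in L_n^\perp.
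$$
Then $v$ is proportional to $u_n+\eta\zeta$, and
$$
y'=|y_n|\frac{\eta^2|\zeta|^2u_n-\eta\zeta}{1+\eta^2|\zeta|^2},\qquad\xi=\frac{|\zeta|^e}{(1+\eta^2|\zeta|^2)^{e/2}}.
$$
Identify the varying subspaces with their limits by rotations tending to the identity. On $B(L_n,y_n)$ the vector $\zeta$ is bounded, $\xi\to|\zeta|^e$, $L'\to L\cap u^\perp$ and $y'/|y'|\to-\zeta/|\zeta|$. Moreover,
$$
nf(z)\,dz=|y_n|^{d+\alpha}f(z)(r-1)^e\,dr\,dw\,d\zeta\to q(ru+w)(r-1)^e\,dr\,dw\,d\zeta.
$$
The densities are dominated by $Cr^e(r^2+|w|^2)^{-(d+\alpha)/2}$, which is integrable in $(r,w)$. This proves (b), with $\Lambda(L,u)$ equal to $\mathrm B(e+1,\alpha)q_L(u)$ times the volume of the unit ball of $\mathbb R^e$. $\square$

**Proof of Theorem 2.** (i) A $U$-statistic of order at most $d+1$, with a $\{0,1\}$-valued kernel of mean $p$, satisfies
$$
\operatorname{Var}\le(d+1)p/n. \tag{16}
$$
If $\alpha>1$ and $t/\tau_1\to0$, then $nS(tu)\to\infty$, because $\tau_1=n^{1/(\alpha+d-1)}$. So (16) suffices.

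Let $\alpha<1$. Count only those covering simplices that have exactly one vertex of norm at most $\eta t$. By the proof of Theorem 1, the omitted part of $S_n(tu)$ has mean at most $(C\eta^{1-\alpha}+o(1))S(tu)$. For small $\eta$, the retained kernel has mean of order $V(t)^d$. Its conditional mean given $j$ vertices is at most $C_\eta V(t)^{(d-j)_+}$. The variance formula for $U$-statistics bounds the variance divided by the squared mean by $C_\eta\sum_{j=1}^{d+1}(nV(t))^{-j}\to0$. Let $\eta\downarrow0$.

(ii) Put $r_j=(t/\tau_j)^{\kappa_j}$ and $\beta_j=\alpha+d-j-1$. Then
$$
r_0=t,\qquad r_j^{d-j}=r_{j-1}^{\beta_{j-1}}/n. \tag{17}
$$
The assumptions give $n^{1/\alpha}\gg r_0\gg\cdots\gg r_J\gg1$ and $nr_J^{-\beta_J}\to\infty$. The last relation follows from $r_{J+1}\to0$ if $J<d-1$, and from $\beta_J=\alpha$ if $J=d-1$. Define
$$
b_j=\beta_j/(d-j)>1,\qquad a_j=b_j\cdots b_J,\qquad a_{J+1}=1.
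$$
Note that $a_1=1/\theta_J$.

*Step 1: reduction to chains.* For a set $\mathcal X$ of observations, let $N(L,y;\mathcal X)$ count the subsets of size $\dim L+1$ whose projection on $L$ has $y$ in its convex hull. Let $\mathcal X^-$ consist of the members of $\mathcal X$ that are not beyond $(L,y)$. If no $z\in\mathcal X$ has $z^Ty=|y|^2$, then
$$
\sum_{z\in\mathcal X\setminus\mathcal X^-}N(L',y';\mathcal X^-)\le N(L,y;\mathcal X)\le\sum_{z\in\mathcal X\setminus\mathcal X^-}N(L',y';\mathcal X\setminus\{z\}). \tag{18}
$$
For the upper bound, a covering subset contains a point $z$ beyond the state. Both $z$ and $y$ project to $y'$ in $L'$, so the remaining points cover $y'$.

For the lower bound, suppose that points of $\mathcal X^-$ cover $y'$. Their projected hull in $L$ contains a point $y-sv$, and $s\ge0$ because none of them is beyond the state. So $y$ lies between this point and $\pi_Lz$. The resulting subset has only one point beyond the state, and is counted once.

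A *chain* of length $j$ is a sequence of observations $z_1,\ldots,z_j$, each beyond the state produced by its predecessors, starting from $(L_0,y_0)=(\mathbb R^d,tu)$. Denote its states by $(L_i,y_i)$ and its marks by $\xi_i$. The points of a chain lie on its final flat, so they are not beyond its final state. By (17),
$$
(|y_j|/r_j)^{d-j}=\xi_j(|y_{j-1}|/r_{j-1})^{\beta_{j-1}},\qquad\text{hence}\qquad(|y_J|/r_J)^{-\beta_J}=\prod_{j=1}^J\xi_j^{-a_j}. \tag{19}
$$
For a chain $c$ of length $J$, put
$$
U_c=\binom n{d+1-J}^{-1}|y_J|^{\beta_J}N(L_J,y_J;\text{observations outside }c).
$$
Also put
$$
Y_n=\binom n{d+1-J}^{-1}r_J^{\beta_J}\binom n{d+1}S_n(tu).
$$
Iterating the upper bound in (18) gives, almost surely,
$$
Y_n\le\sum_{c\text{ of length }J}U_c\prod_{j=1}^J\xi_j^{-a_j}. \tag{20}
$$

*Step 2: truncation.* Call a chain *regular* if all its marks lie in $[\varepsilon,1/\varepsilon]$. We show that the other chains contribute negligibly to (20) as $\varepsilon\downarrow0$, uniformly in $n$.

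For a chain $c$ of length $j$, let $Z_c$ be the sum of $U_{c'}\prod_{i>j}\xi_i^{-a_i}$ over its extensions $c'$ of length $J$. Write $\mathbb E_c$ for expectation with the indices and points of $c$ fixed, so that the other observations are i.i.d. We claim that
$$
\mathbb E_c\min(1,sZ_c)\le C\min(1,s^{1/a_{j+1}}),\qquad s>0. \tag{21}
$$
For $j=J$ this holds because $S_L(y)\le C|y|^{-\beta_J}$ for all $y$, by Lemma 1.

For the step from $j+1$ to $j$, put $h(\xi)=\min(1,s^{1/a_{j+2}}\xi^{-b_{j+1}})$. Use subadditivity of $\min(1,\cdot)$, condition on the next point of the chain, and apply Lemma 2(a). This bounds the left side of (21) by $C\int_0^\infty h=C's^{1/a_{j+1}}$, proving the claim. No independence between different chains is needed.

Let $Z_c^\varepsilon$ be the part of $Z_c$ in which some later mark lies outside $[\varepsilon,1/\varepsilon]$. Let $\psi_j(s,\varepsilon)$ be the supremum of $\mathbb E_c\min(1,sZ_c^\varepsilon)$ over $n$ and over chains of length $j$. It is nondecreasing in $s$, and $\psi_J=0$. The same argument gives
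$$
\psi_j(s,\varepsilon)\le C\int_0^\infty\Bigl[h(\xi)1\{\xi<\varepsilon\}+h(\xi\vee\varepsilon^{-1})+\psi_{j+1}(s\xi^{-a_{j+1}},\varepsilon)\Bigr]d\xi.
$$
By (21), the integrand is at most $Ch$. Backward induction and dominated convergence yield $\psi_0(s,\varepsilon)\to0$ as $\varepsilon\downarrow0$, as required.

*Step 3: the tree of regular chains.* Fix $\varepsilon$. The regular chains form a tree. The children of a node $c$ of length $j<J$ are given by the observations in $B_c=B(L_j,y_j)$. By (19), $|y_j|/r_j$ is bounded away from zero and infinity, so Lemma 2(b) applies.

Grow a second tree $\mathcal T_n$ by the same rule, but use for each node an independent Poisson process of intensity $nP$. By Lemma 2(a), it is dominated by a Galton–Watson tree of height $J$ with Poisson$(C/\varepsilon)$ offspring. Its size therefore has bounded moments.

Define a limit tree $\mathcal T$ of height $J$ as follows. The root has type $(\mathbb R^d,u)$. The marks of the children of a node of type $(L,w)$ form a Poisson process of rate $\Lambda(L,w)$ on $(0,\infty)$. Each child has type $(L\cap w^\perp,w')$, where $w'$ is chosen independently and uniformly on the unit sphere of $L\cap w^\perp$. Applying Lemma 2(b) generation by generation, we see that $\mathcal T_n$, with its marks and its types $(L_j,y_j/|y_j|)$, converges in distribution to the regular part of $\mathcal T$.

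Call $\mathcal T_n$ *simple* if no point producing a child of a node $c$ lies in $B_{c'}$ for another node $c'$. Descendants of that child cannot violate this, since the point lies on their flats. By Mecke's formula, the probability that $\mathcal T_n$ is not simple is at most
$$
\mathbb E\sum_{c\ne c'}nP(B_c\cap B_{c'}). \tag{22}
$$
The terms are bounded by $C/\varepsilon$. To show that (22) tends to zero, it thus suffices to take an almost surely convergent representation of the marked trees and treat each pair of nodes.

Suppose $c$ has length $j$ and $c'$ has length $j'<j$. Then $|z|/r_j$ is tight under $nP$ restricted to $B_c$, while every point of $B_{c'}$ has norm at least a constant times $r_{j'}\gg r_j$. So the term tends to zero.

Suppose both have length $j$, so that $1\le j\le d-2$. Under $nP$ restricted to $B_c$, the limiting measure of $z/r_j$ is absolutely continuous on the $(j+1)$-dimensional space $L^\perp+\mathbb Rw$, where $(L,w)$ is the limiting type of $c$. Given $L$ and the type of $c'$, the vector $w$ is uniform on a sphere of dimension $d-j-1\ge1$. The spaces belonging to $c$ and $c'$ are therefore almost surely different, and the two limiting measures are mutually singular. The rescaled restriction of $nP$ to $B_c\cap B_{c'}$ is tight, and each of its weak limit points is dominated by both measures. Hence its mass tends to zero.

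We now compare $\mathcal T_n$ with the tree built from the sample. At a simple tree with $M$ nonroot nodes, their likelihoods with respect to $P^M$ are, respectively,
$$
n^M\exp\Bigl(-n\sum_cP(B_c)\Bigr)\qquad\text{and}\qquad\frac{n!}{(n-M)!}\Bigl(1-P\Bigl(\bigcup_cB_c\Bigr)\Bigr)^{n-M},
$$
up to the same factor for ordering siblings. Since $P(B_c)=O(1/n)$, the second is at least $1-o(1)$ times the first, uniformly for bounded $M$. The total variation distance between the two trees therefore tends to zero.

*Step 4: the leaves.* Condition on a regular chain $c$ of length $J$. By Lemma 1, (16) and $nr_J^{-\beta_J}\to\infty$,
$$
U_c-\sigma_{L_J}(y_J/|y_J|)\stackrel p\to0,
$$
uniformly in the conditioning. The expected number of regular chains of length $J$ is at most $(C/\varepsilon)^J$, so this holds for all of them simultaneously. By the second part of Lemma 1, it remains true if $U_c$ counts only observations of norm at most $|y_{J-1}|$.

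Such observations are beyond none of the states $0,\ldots,J-1$. By Step 3 and the tightness in Lemma 2(b), with probability tending to one every regular chain also satisfies $|z_i|\le|y_{i-2}|$ for $i\ge2$. Then $z_i$ is beyond none of the states $0,\ldots,i-2$. The restricted counts therefore all occur in the iterated lower bound of (18).

Combine this lower bound with (20) and Steps 2 and 3, and let $\varepsilon\downarrow0$. We obtain
$$
Y_n\stackrel d\to Y:=\sum_{\text{nodes of }\mathcal T\text{ at level }J}\sigma_L(w)\prod_{j=1}^J\xi_j^{-a_j}.
$$

*Step 5: the law of $Y$.* The analogous sum below a node of level $j$ and type $(L,w)$ has Laplace transform $\exp(-k_j(L,w)s^{1/a_{j+1}})$. Here $k_J(L,w)=\sigma_L(w)$ and
$$
k_j(L,w)=\Lambda(L,w)\,\Gamma(1-1/b_{j+1})\,\mathbb E\bigl[k_{j+1}(L\cap w^\perp,w')^{1/b_{j+1}}\bigr].
$$
This follows by backward induction from the Laplace functional of a Poisson process and the identity $\int_0^\infty(1-e^{-A\xi^{-b}})\,d\xi=\Gamma(1-1/b)A^{1/b}$. All $k_j$ are bounded away from zero and infinity. Thus $Y$ is one-sided stable with index $1/a_1=\theta_J$.

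Finally, (17) gives $n^{-J}r_J^{-\beta_J}=t^{-\beta_0}(r_1\cdots r_J)^{1-\alpha}$. By Theorem 1, the quantity $(r_1\cdots r_J)^{\alpha-1}S_n(tu)/S(tu)$ is therefore $Y_n$ times a deterministic factor with a positive finite limit. $\square$

For Theorems 3 and 4 we need a distribution-free bound. It combines two standard tools.

**Lemma 3.** *If $P$ gives no mass to hyperplanes and $np_n/\log n\to\infty$, then*
$$
\sup_x\frac{|S_n(x)-S(x)|}{S(x)\vee p_n}\stackrel p\to0.
$$

**Proof.** Form $M=\lfloor n/(d+1)\rfloor$ independent simplices from consecutive observations, and let $\hat S(x)$ be the fraction containing $x$. Any $2M$ nondegenerate simplices are bounded by $2M(d+1)$ hyperplanes, so they give at most $CM^d$ membership patterns as $x$ varies.

The Vapnik–Chervonenkis relative deviation inequalities [Boucheron, Bousquet and Lugosi (2005), Theorem 5.1] then state that each of $\sup(S-\hat S)/\sqrt S$ and $\sup(\hat S-S)/\sqrt{\hat S}$ exceeds $\eta$ with probability at most $4CM^de^{-M\eta^2/4}$. Take $\eta=\varepsilon\sqrt{p_n}$ with $\varepsilon<1$. It follows that $\sup|\hat S-S|/(S\vee p_n)\le2\varepsilon$ outside an event of probability $o(1/n)$. This supremum is at most $n$ for large $n$, so its expectation tends to zero.

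As in Hoeffding (1963), $S_n$ is the average of $\hat S$ over all permutations of the sample. The claim follows by convexity. $\square$

**Proof of Theorem 3.** Put $p=k/n$ and $\ell=\ell_n\to\infty$. We may restrict $\hat\mu$ to a fixed ball. In each case we will exhibit functions $G=G_{\mu,u}$, continuous and strictly decreasing beyond a fixed radius, such that $S(\mu+ru)\sim G(r)$ as $r\to\infty$, uniformly for $\mu$ in that ball and $u\in\Theta$.

The depth $S$ is continuous and positive, hence bounded away from zero on compact sets. Lemma 3 then gives, uniformly in $u$,
$$
\rho\stackrel p\to\infty,\qquad G(\rho)/p\stackrel p\to1,\qquad\sup_{r\le\rho}\left|\frac{S_n(\hat\mu+ru)}{S(\hat\mu+ru)}-1\right|\stackrel p\to0. \tag{23}
$$
Indeed, with probability tending to one, $S_n>p$ up to the radius where $G=(1+\varepsilon)p$, and $S_n<p$ beyond the radius where $G=(1-\varepsilon)p$. It remains to consider $r>\rho$.

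(i) Let $\beta=\alpha+(d-1)\min(\alpha,1)$. By Theorem 1, (3) and continuity of $\sigma$, we may take $G(r)=c\,\sigma(u)g_\alpha(r)$. With $\lambda=r/\rho$, uniformly in $u$ and $\lambda\ge1$,
$$
S(x)=p\,\frac{g_\alpha(\lambda\rho)}{g_\alpha(\rho)}(1+o_p(1))=p\,\frac{g_\alpha(\lambda t_*)}{g_\alpha(t_*)}(1+o_p(1)). \tag{24}
$$
For $\alpha\ne1$, the second equality holds because $g_\alpha(r)\sim cr^{-\beta}$. For $\alpha=1$, the first ratio equals $\lambda^{-d}(1+\log\lambda/\log\rho)^{d-1}$, and (23) gives $\log\rho/\log t_*\stackrel p\to1$.

Since $rg_\alpha'(r)/g_\alpha(r)\to-\beta$, the condition $S(x)\ge\delta_n$ implies $\log\lambda\le C\ell$, with probability tending to one. Next,
$$
\left|\frac{\partial^2}{\partial a\,\partial v}\log g_a(e^v)\right|=1+(d-1)\frac{\int_0^vwe^{(a-1)w}\,dw}{\bigl(\int_0^ve^{(a-1)w}\,dw\bigr)^2}\le d.
$$
To see the inequality, write the denominator as a double integral and restrict it to $w_1+w_2\le v$. Replacing $\alpha$ by $\hat\alpha$ in the last ratio of (24) therefore changes its logarithm by at most $d|\hat\alpha-\alpha|\log\lambda=o_p(1)$. This proves (i).

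(ii) Put $\psi(r)=\varphi(\mu+ru)$. For large $r$, convexity gives $r\psi'\ge\psi/2$, and (7) gives $r^2\psi''\le C\psi$. Hence
$$
0\le\frac{d\log\psi'}{d\psi}=\frac{\psi''}{\psi'^2}\le\frac C\psi,\qquad0\le\frac{d\log r}{d\psi}\le\frac2\psi. \tag{25}
$$
It follows that $\psi(r+w/\psi'(r))-\psi(r)\to w$ for each $w\ge0$. By convexity, this difference is at least $w$. Dominated convergence in (2), applied to $f(\mu+\cdot)$, shows that we may take
$$
G(r)=(d+1)(d-1)!\,W(u)\,r^{1-d}\psi'(r)^{-d}e^{-\psi(r)}.
$$
By (25), $-\log G=\psi+O(\log\psi)$ and $-(\log G)'=\psi'(1+O(1/\psi))$.

The assumptions imply $\log(1/p)\sim\log n$. On the interval where $|\log(G/p)|\le2\ell$, we thus have $\psi\sim\log n$, and $\psi$ varies by $O(\ell)$. By (25), the derivative $(\log G)'$ is constant there up to a factor $1+O(\ell/\log n)$. So on this interval $\log(G/p)$ differs from an affine function of $r$ by $O(\ell^2/\log n)=o(1)$.

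By (23) and its analogue at level $pe^\ell$, the affine function equals $o_p(1)$ at $\rho$ and $\ell+o_p(1)$ at $\rho'$. All points with $r>\rho$ and $S(x)\ge\delta_n$ lie in the interval, with probability tending to one. For them, uniformly,
$$
\log\frac{S(x)}p=-(\ell+o_p(1))\frac{r-\rho}{\rho-\rho'}+o_p(1).
$$
The left side is at least $-\ell$, so the fraction is at most $1+o_p(1)$. Comparison with (6) proves (ii). $\square$

**Proof of Theorem 4.** Sufficiency follows from Lemma 3 in (i), and from Theorem 3 and (8) in (ii). For necessity, let $P_0$ have density $f_0(x)\propto\min(1,|x|^{-d-2})$. Its depth $S_0$ is spherically symmetric, and $S_0(x)\sim c_0|x|^{-d-1}$ by Theorem 1.

(i) Suppose that $n_j\delta_{n_j}\le A\log n_j$ along a subsequence. Define $s_j$ by
$$
c_0s_j^{-d-1}=2^{d+2}A\log n_j/n_j.
$$
Thin the subsequence so that $s_1$ is large and $s_{j+1}\ge(j+2)s_j$. Choose an $s_j^{-1/2}$-separated set $\Theta_j\subset\Theta$ with at least $cs_j^{1/2}$ elements. The sets
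$$
B_{j,u}=\{z:s_j\le|z|\le2s_j,\ |z/|z|-u|\le4/s_j\},\qquad u\in\Theta_j,
$$
are disjoint, and $P_0(B_{j,u})\le Cs_j^{-d-1}\le C\log n_j/n_j$.

For $\omega\in\prod_j\Theta_j$, let $B_\omega=\bigcup_jB_{j,\omega_j}$. For $\eta\in(0,1)$, let $P_\omega$ have density
$$
f_\omega=f_0(1+\eta1_{B_\omega})/\zeta.
$$
The normalizing constant $\zeta\in[1,2]$ and the law of $|X|$ do not depend on $\omega$. The added mass outside radius $t$ is $O(t^{-d-1})=o(t^{-2})$, so $P_\omega\in\mathcal M$. Also $S_\omega\ge2^{-d-1}S_0$, so for large $j$ all points $s_ju$ have depth at least $\delta_{n_j}$.

Let $h_\omega(x)$ be the conditional probability under $P_0$, given $E_x$, that some vertex lies in $B_\omega$. Expanding the product of the $d+1$ densities gives
$$
1+\eta h_\omega(x)\le\zeta^{d+1}S_\omega(x)/S_0(x)\le1+2^{d+1}\eta h_\omega(x).
$$
Take $x=s_ju$ with $j$ large. On $E_x\cap G_K$ the far vertex has norm in $[s_j,Ks_j]$, and its direction is within $2K/s_j$ of $u$. With $K=2$, (15) gives $h_\omega(s_j\omega_j)\ge c_1$, where $c_1\in(0,1)$ depends only on $d$.

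Now fix $K$ so large that the limit in (15) exceeds $1-2^{-d-3}c_1$, and discard initial terms so that $s_1>K$. If $u\in\Theta_j\setminus\{\omega_j\}$ and $j$ is large, then on $E_x\cap G_K$ no vertex lies in $B_\omega$. Thus $h_\omega(s_ju)\le2^{-d-3}c_1$, and
$$
\frac{S_\omega(s_j\omega_j)}{S_\omega(s_ju)}\ge\frac{1+c_1\eta}{1+c_1\eta/4}\ge1+\frac{c_1\eta}2.
$$
If $T_{n_j}$ has relative error below $c_1\eta/8$ on $s_j\Theta_j$, its maximizer over this set therefore identifies $\omega_j$.

Changing only $\omega_j$ changes the law of the sample by a Kullback–Leibler divergence of at most $n_j\eta^2P_0(B_{j,u})\le C\eta^2\log n_j$. Give $\omega$ independent uniform coordinates. By Fano's inequality, every estimator of $\omega_j$ errs with average probability at least
$$
1-\frac{C\eta^2\log n_j+\log2}{\log\#\Theta_j}.
$$
Since $\log\#\Theta_j\ge c\log n_j$, this is at least $1/2$ for a small fixed $\eta$ and all large $j$. If (1) held for every $P_\omega$, dominated convergence would make the average error tend to zero. This is a contradiction.

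(ii) Suppose that $\log(1/\delta_n)/\log n$ is unbounded. Choose increasing $n_j\ge3$ such that the numbers $L_j=\log(1/\delta_{n_j})/(d+3)$ satisfy $\sum_j(\log n_j)/L_j\le1$. For $\omega\in\{0,1\}^{\mathbb N}$ let
$$
f_\omega(x)\propto f_0(x)\prod_j\min(1,n_j/|x|)^{\omega_j/L_j},\qquad\alpha_\omega=2+\sum_j\omega_j/L_j\in[2,3].
$$
For $|x|\ge1$, the logarithm of $|x|^{d+\alpha_\omega}f_\omega(x)$ is a constant plus $\sum_j\omega_j\log\min(|x|,n_j)/L_j$. This has a finite limit as $|x|\to\infty$. Hence $P_\omega\in\mathcal H$, and Theorem 1 gives $S_\omega(x)\sim c_\omega|x|^{-\alpha_\omega-d+1}$.

Fix $u\in\Theta$. For each $\omega$, the points $e^{L_j/2}u$ and $e^{L_j}u$ eventually have depth at least $\delta_{n_j}$. If (1) held for every $P_\omega$, the estimator
$$
\tilde\alpha_j=\frac2{L_j}\log\frac{T_{n_j}(e^{L_j/2}u)}{T_{n_j}(e^{L_j}u)}-d+1
$$
would satisfy $L_j(\tilde\alpha_j-\alpha_\omega)\stackrel p\to0$ for every $\omega$.

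Flipping $\omega_j$ changes $\alpha_\omega$ by $1/L_j$. The two densities involved are proportional on $\{|x|\le n_j\}$, and both have mass $O(n_j^{-2})$ outside it. The laws of the samples of size $n_j$ are thus at total variation distance $O(1/n_j)$. With independent fair coordinates $\omega_j$, the average probability of $L_j|\tilde\alpha_j-\alpha_\omega|\ge1/2$ is therefore at least $1/2-o(1)$. This again contradicts dominated convergence. $\square$

**Proof of Corollary 1.** Let $\beta$ be as in the proof of Theorem 3(i), and let $K=\{ru:0\le r\le\sigma(u)^{1/\beta},\ u\in\Theta\}$. By (H) and (3), $P((sK)^c)\sim c_Ks^{-\alpha}$ as $s\to\infty$, for some $c_K>0$. Put $v_n=(c_K/a_n)^{1/\alpha}$. By Theorem 1, $Q_n^c$ lies between the sets $(1\pm o(1))v_nK$.

By (23), there are deterministic $b_n\to\infty$, with $g_\alpha(b_n)$ of order $k/n$, such that $\{\lambda_n\le\lambda\}$ lies between the sets $(1\pm o_p(1))\lambda b_nK$, uniformly in $\lambda\ge1$. The bounded shift $\hat\mu$ is absorbed by continuity of $\sigma$.

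Since $g_\alpha(r)\le r^{-\alpha}$, we have $nb_n^{-\alpha}\ge ck\to\infty$. Counting the observations outside $(1\pm\varepsilon)b_nK$ therefore gives $w_n=c_Kb_n^{-\alpha}(1+o_p(1))$. In particular $w_n/a_n\stackrel p\to\infty$ and $\log(w_n/a_n)=O_p(\log n)$. By (8),
$$
(w_n/a_n)^{1/\hat\alpha}b_n=v_n(1+o_p(1)).
$$
Thus $\hat Q_n^c$ also lies between the sets $(1\pm o_p(1))v_nK$, and both claims follow. $\square$
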